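# Smoothness Matrices Need Not Be Known: Optimal Linear Compression for Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness matrices can reduce the communication cost of distributed optimization, but the matrices themselves are expensive to compute, send and store. We show that, for all-reduce protocols with linear compression, nobody needs to know them. Let the objective be $\mu$-strongly convex and $\mathbf L$-smooth, where $\mathbf L$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We design a method, BLIND, which halves the optimality gap while each worker sends and receives
$$\widetilde{\mathcal O}\Big(\sum_{j=1}^d\min\big\{j,\sqrt{\lambda_j/\mu}\big\}\Big)$$
scalars and evaluates $\widetilde{\mathcal O}(\max_j\min\{j,\sqrt{\lambda_j/\mu}\})$ gradients. Its only information about $\mathbf L$ is a crude upper bound on $\lambda_1$, which enters logarithmically. The objective need not be quadratic or have a Lipschitz Hessian. For every $\mathbf L$, both bounds are optimal up to logarithmic factors, even among linear protocols designed for that particular matrix. For example, $\sqrt d$ badly conditioned directions in unknown position, above a well-conditioned bulk, cost no more than sending polylogarithmically many gradients.

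## 1 Introduction

We consider $n$ workers that jointly solve
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where worker $i$ can evaluate $f_i$ and its gradient. Three techniques for reducing communication are relevant here.

### 1.1 Compressed communication

Workers may send short summaries of their gradients. Linear summaries, such as random sparsifications and sketches, can be averaged in the network by an all-reduce operation. With shared randomness, the message returned to the workers is then as short as the messages they sent.

### 1.2 Acceleration

Accelerated gradient descent halves the gap in $\mathcal O(\sqrt{\lambda_1/\mu})$ iterations. Acceleration can also be obtained by minimizing over low-dimensional sets spanned by earlier points, an idea due to Nemirovski [16]. We use this second form.

### 1.3 Cutting planes

The center-of-gravity method [13, 17] needs $\widetilde{\mathcal O}(d)$ gradients, and hence $\widetilde{\mathcal O}(d^2)$ scalars. It depends on the condition number only logarithmically.

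## 2 The Price of Smoothness Information

### 2.1 More than one number

**Definition 1 (Matrix smoothness).** A differentiable function $f$ is $\mathbf L$-smooth if, for all $x,y$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_{\mathbf L}^2 .$$

Safaryan, Hanzely and Richtárik [20] built the smoothness matrices $\mathbf L_i$ of the local losses into the compressors, obtaining the methods DCGD+, DIANA+ and ADIANA+. The approach was later extended to quantization [21].

### 2.2 “Counteth the cost” (Luke 14:28)

These methods require the server to hold every $\mathbf L_i^{1/2}$, which [20] lists as a main limitation. Sending one dense matrix already costs about as much as running a cutting-plane method. Accelerated coordinate descent [1] in the eigenbasis of $\mathbf L$ needs only $\sum_j\sqrt{\lambda_j/\mu}$ scalars, but it needs that eigenbasis.

### 2.3 “By faith, not by sight” (2 Cor 5:7)

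Random sketches recover part of the benefit without the eigenvectors. CORE [23] uses $\operatorname{tr}\mathbf L/\mu$ scalars, and its accelerated version has the bound $\sum_j\sqrt{\lambda_j/\mu}$ for quadratics. The related zeroth-order method of [22] goes beyond quadratics by assuming a Lipschitz Hessian and paying an additional term. Random subspace methods under matrix smoothness have recently been accelerated [18] and made adaptive [24].

For quadratics, outlying eigenvalues are known to be cheap in gradient evaluations [14] and in running time [9]. The extension in [14] to general functions again requires a Lipschitz Hessian.

## 3 Motivation and Contributions

We ask how much communication a given smoothness matrix can save, and how much of that saving survives when the matrix is unknown.

**Assumption 1.** The functions $f_i$ are differentiable. Their average $f$ is $\mu$-strongly convex and $\mathbf L$-smooth. The workers know $\mu$, a number $\kappa\ge\lambda_1/\mu$, a point $x^0$, and a number $\Delta\ge f(x^0)-f^*$.

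We assume neither convexity nor similarity of the local losses.

**Definition 2 (Linear protocol).** In each round the workers choose linear functionals $\mathcal M$, using shared randomness and earlier results. Each $\mathcal M$ is a finite linear combination of function values and directional derivatives. Worker $i$ sends $\mathcal M(f_i)$, and every worker receives the average $\mathcal M(f)$. Each functional costs one scalar. Nothing else is communicated.

Put
$$\sigma_j:=\sqrt{\lambda_j/\mu},\qquad \mathcal S:=\sum_{j=1}^d\min\{j,\sigma_j\},\qquad \mathcal T:=\max_{1\le j\le d}\min\{j,\sigma_j\}.$$
The notation $\widetilde{\mathcal O}$ hides powers of $\log(2d\kappa)$.

**Table 1.** Guarantees for halving the gap, counting both directions and omitting logarithms.

| Method | Matrices needed | Objective | Scalars per worker |
|---|---|---|---|
| ADIANA+ [20] | all $\mathbf L_i$ | general | $d\sigma_1$ or more |
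| Accelerated coordinate descent [1] | $\mathbf L$ | general | $\sum_j\sigma_j$ |
| Cutting planes [13, 17] | none | general | $d^2$ |
| CORE-GD [23] | none | general | $\sum_j\sigma_j^2$ |
| CORE-AGD [23] | none | quadratic | $\sum_j\sigma_j$ |
| **BLIND (Theorem 1)** | **none** | **general** | $\sum_j\min\{j,\sigma_j\}$ |
| Lower bound (Theorem 3) | $\mathbf L$ is given | quadratic | $\sum_j\min\{j,\sigma_j\}$ |

### 3.1 One method for all matrices

Our main result is that a single protocol uses $\widetilde{\mathcal O}(\mathcal S)$ scalars and $\widetilde{\mathcal O}(\mathcal T)$ gradient evaluations. Since it never sees $\mathbf L$, these bounds hold for all valid smoothness matrices at once. Each scalar can be rounded to logarithmically many bits.

### 3.2 Lower bounds

Knowing $\mathbf L$ improves neither bound by more than logarithmic factors. Closely related lower bounds are known for gradients and matrix–vector products [4, 8, 14], and for function values under scalar smoothness [10]. We give a short proof that covers all linear protocols.

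## 4 A New Method That Never Sees the Matrix

### 4.1 One attempt

An attempt starts from a point $\bar x$ and a guess $\bar\Delta$ of its gap. It works with the rescaled function
$$x\mapsto\Big(f\big(\bar x+\sqrt{\bar\Delta/\mu}\,x\big)-f(\bar x)\Big)\Big/\bar\Delta ,$$
which we again call $f$. Thus $f(0)=0$, $\mu=1$, and $\mathbf L$ has eigenvalues $\sigma_j^2$. If the guess is valid, then $f^*\ge-1$.

The parameters are a power of two $N\ge2^{10}$ and an integer $m\ge400N$. Set
$$H=1+\log_2N,\qquad \theta=20/\sqrt N,\qquad\gamma=20\theta .$$
For $t\ge1$, let $\ell(t)$ be the largest power of two dividing $t$, and let $\pi(t)=t-\ell(t)$. Define the ancestor sets $A(t)=\{t,\pi(t),\pi(\pi(t)),\dots,0\}$ and $A(0)=\{0\}$.

Step $t$ produces a point $x_t$. Write
$$g_t=\gamma\nabla f(x_t),\qquad v_t=(g_t,e_t)\in\mathbb R^{d+N},$$
where $e_t$ is the $t$-th basis vector of $\mathbb R^N$. Let $\mathbf G_t$ have rows $g_1,\dots,g_t$. These gradients are never assembled: each worker keeps its own share. Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^m$.

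---

**Algorithm 1: ATTEMPT$(N,m)$**

Draw $\Phi\in\mathbb R^{m\times(d+N)}$ with independent $\mathcal N(0,1/m)$ entries. Set $x_0=z_0=0\in\mathbb R^d$, $w_0=b_0=y_0=0\in\mathbb R^m$ and $\mathcal P_0=\mathbb R^m$.

For $t=1,\dots,N$:

1. **Search.** In $X_t=\operatorname{conv}(\{\theta z_{t-1}\}\cup\{x_a:a\in A(t-1)\})$, find $x_t$ with
$$f(x_t)\le f(x_{t-1}),\qquad\langle\nabla f(x_t),u-x_t\rangle\ge-1/N\quad\text{for all }u\in X_t.\tag{2}$$
If $f(x_t)\le-3/4$, return $x_t$.

2. **Sketch.** Measure $\phi_t=\Phi v_t$. Let $\psi_t$ be its component orthogonal to $\phi_1,\dots,\phi_{t-1}$. Set $b_t=b_{t-1}+\beta_t\psi_t/\|\psi_t\|$, choosing $\beta_t$ so that
$$\langle\phi_t,w_{t-1}+b_t\rangle=\langle g_t,z_{t-1}\rangle.\tag{3}$$

3. **Cut.** Set $\mathcal P_t=\mathcal P_{t-1}\cap\{w:\langle\phi_t,w-w_{t-1}\rangle\le0\}$. Let $w_t$ be the mean of $\Gamma$ conditioned on $\mathcal P_t$, and set $y_t=w_t+b_t$.

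4. **Compare.** Form $r_t\in\mathbb R^t$ with entries
$$r_{t,s}=\begin{cases}\langle\phi_s,y_t-y_{\pi(t)}\rangle,&s\le\pi(t),\\ \langle\phi_s,y_t\rangle-\langle g_s,z_{\pi(t)}\rangle,&s>\pi(t).\end{cases}$$
Let $\widetilde{\mathbf K}_t$ be the Gram matrix of $\phi_1,\dots,\phi_t$, and set $\rho_t^2=r_t^\top\widetilde{\mathbf K}_t^{-1}r_t$. Abort if $\|b_t\|^2>N/100$ or $\sum_{s\le t}\rho_s^2>7HN$.

5. **Publish.** Set $m_t=m\lceil1+\rho_t^2\rceil$. Draw a fresh $\mathbf C_t\in\mathbb R^{d\times m_t}$ with independent $\mathcal N(0,1/m_t)$ entries, and let $\mathbf K_t'=\mathbf I+\mathbf G_t\mathbf C_t\mathbf C_t^\top\mathbf G_t^\top$. Starting from $\alpha=0$, repeat
$$\alpha\leftarrow\alpha+\widetilde{\mathbf K}_t^{-1}(r_t-\mathbf K_t'\alpha)$$
$\lceil C_0\log(dNm\kappa)\rceil$ times. Set $z_t=z_{\pi(t)}+\mathbf C_t(\mathbf C_t^\top\mathbf G_t^\top\alpha)$. Abort if $\|z_t\|>dN^2$.

Return $x_N$.

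---

Here $C_0$ is a sufficiently large absolute constant, and $\psi_t\neq0$ almost surely. The matrix $\mathbf K_t'$ is never formed. To multiply by it, the workers all-reduce $\omega=\mathbf C_t^\top\mathbf G_t^\top\alpha$ and then $\mathbf G_t\mathbf C_t\omega$, at a cost of $m_t+t$ scalars.

### 4.2 Removing the parameters: BLIND

An abort indicates that $m$ is too small. A failed accuracy test indicates that $N$ is too small. The two parameters can therefore be tuned separately.

---

**Algorithm 2: BLIND$(x^0,\Delta)$**

For $N=2^{10},2^{11},\dots$:

1. Set $\bar x=x^0$.
2. For $j=0,\dots,\lceil\log_2(4\kappa)\rceil-1$, run a *phase* with $\bar\Delta=2^{-j}\Delta$. A phase calls ATTEMPT$(N,m)$ for $m=400N,800N,\dots$ until a call does not abort. It then replaces $\bar x$ by that call's output, in the original coordinates.
3. All-reduce $\nabla f(\bar x)$. If $\|\nabla f(\bar x)\|^2\le\frac34\mu\Delta$, return $\bar x$.

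---

**Theorem 1 (see C.6).** Under Assumption 1, BLIND terminates almost surely and its output satisfies $f(x)-f^*\le\Delta/2$. In expectation, it uses $\widetilde{\mathcal O}(\mathcal S)$ scalars, $\widetilde{\mathcal O}(\mathcal T)$ rounds, and $\widetilde{\mathcal O}(\mathcal T)$ value and gradient evaluations per worker.

Repeating BLIND $\lceil\log_2(1/\varepsilon)\rceil$ times gives a gap of at most $\varepsilon\Delta$.

**Proof technique.** The search forces the gradients to move slowly in the $\mathbf L^{-1}$-norm on every dyadic time scale. This bounds the determinant of their Gram matrix, so a Gaussian center-of-gravity method finishes after $\widetilde{\mathcal O}(\mathcal T)$ cuts.

The main difficulty is that the center must be turned into a point known to all workers, and we cannot afford to send it. We publish only noisy dyadic increments, as in the binary tree mechanism of differential privacy [6, 11]. Each increment is computed by a sketch-preconditioned iteration [19]. Its noise is present for only $\ell(t)$ steps, and the gradients change little during that time. We split the noise using the eigenvectors of $\mathbf L$, with a different cutoff for each increment. The split occurs only in the analysis.

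### 4.3 Finite precision

**Theorem 2 (see C.7).** Theorem 1 also holds for a rounded version of BLIND in which each worker sends and receives $\widetilde{\mathcal O}(\mathcal S\log(2n))$ bits in expectation.

### 4.4 Optimality

**Theorem 3 (see Appendix B).** Fix any $\mathbf L\succeq\mu\mathbf I$. Suppose a linear protocol, which may depend on $\mathbf L$, reaches a gap of at most $\Delta/2$ with probability at least $2/3$ on every quadratic instance of Assumption 1. Then, for an absolute constant $c>0$, its worst-case cost is at least $c\,\mathcal S/\log^4(2d)$ scalars. It also needs values or gradients at no fewer than $c\,\mathcal T/\log^3(2d)$ points. Both bounds hold even when all $f_i$ are equal.

By Markov's inequality, the same bounds apply to the expected costs of protocols that are always correct.

**Proof technique.** Take a uniformly random matrix in the spectral-norm ball. After few linear measurements, it is still uniform on a high-dimensional convex set, so it is often close to the boundary. A fast optimizer would let us rule this out.

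## 5 Improvements Over the Earlier Methods

We always have $\mathcal S\le\min\{d^2,\sum_j\sigma_j\}$. Up to logarithms, BLIND is therefore never worse than any guarantee in Table 1.

**Remark 1 (Outliers).** If $\lambda_{k+1}\le\kappa_0\mu$, then $\mathcal S\le k^2+d\sqrt{\kappa_0}$. For $k\approx\sqrt d$ and constant $\kappa_0$, BLIND uses $\widetilde{\mathcal O}(d)$ scalars. Every earlier bound in Table 1 is either $d^2$ or polynomial in $\lambda_1/\mu$. The outlier eigenspace alone has about $d^{3/2}$ degrees of freedom, far more than the number of scalars BLIND communicates.

**Remark 2 (Power laws).** Let $\lambda_j/\mu=(d/j)^p$. Then $\mathcal S=\widetilde{\mathcal O}(d)$ for $p\le2$, and $\mathcal S=\Theta_p(d^{2p/(p+2)})$ for $p>2$. At $p=4$ this is $d^{4/3}$. The best earlier bound in Table 1 is $d^2$, and the bound for ADIANA+ is at least $d^3$.

## 6 Conclusions, Extensions and Future Work

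For linear all-reduce protocols, the spectrum of $\mathbf L$ determines the complexity of (1) up to logarithms, whether or not $\mathbf L$ is known. Two extensions remain open here.

- **Regularizers.** Can a nonsmooth proximal term be included, as in [20]?
- **Function values only.** BLIND sketches combinations of many gradients. Can the same bound be reached with individual function evaluations?

## 7 Limitations

- We count communication in both directions. If the matrices $\mathbf L_i$ and the broadcasts are free, the uplink cost of [20] can be smaller than ours for large $n$.
- We do not optimize arithmetic cost. BLIND stores $N$ gradients per worker and computes Gaussian barycenters in dimension at most $N$. Its constants are large, and we report no experiments.
- Theorem 3 concerns linear protocols and a constant-factor reduction of the gap. It does not cover arbitrary nonlinear encoders or the factor $\log(1/\varepsilon)$.

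# Appendix

## A Notation and Standard Facts

The letter $C$ denotes absolute constants that may change between occurrences. We use the following facts.

**F1** (see [20, Appendix D]). For convex $\mathbf L$-smooth $f$ with $\mathbf L\succ0$,
$$\tfrac12\|\nabla f(x)-\nabla f(y)\|^2_{\mathbf L^{-1}}\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$

**F2** (Grünbaum's inequality [15]). A hyperplane through the mean of a log-concave density leaves probability at least $1/e$ on each side.

**F3** [3]. A Gaussian with identity covariance, conditioned on a convex set, has covariance at most $\mathbf I$. Applying this to all exponential tilts shows that such a random vector $w$ satisfies $\mathbb E e^{\langle u,w-\mathbb Ew\rangle}\le e^{\|u\|^2/2}$.

**F4.** Let $B$ be symmetric and convex. Its $\mathcal N(0,\Sigma)$-measure is nonincreasing in $\Sigma$ for the semidefinite order [2]. Also, $\Gamma(u+B)\ge e^{-\|u\|^2/2}\Gamma(B)$, by symmetry and Jensen's inequality.

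**F5** [7]. A $p\times q$ standard Gaussian matrix has largest singular value at most $\sqrt p+\sqrt q+u$. If $p\ge q$, its smallest singular value is at least $\sqrt p-\sqrt q-u$. Each statement fails with probability at most $e^{-u^2/2}$.

**F6.** For standard Gaussian $\zeta$ and $\mathbf M\succeq0$, we have $\Pr(\zeta^\top\mathbf M\zeta>u\operatorname{tr}\mathbf M)\le\sqrt2e^{-u/4}$. Indeed, Jensen's inequality gives $\mathbb E\exp(\zeta^\top\mathbf M\zeta/(4\operatorname{tr}\mathbf M))\le\sqrt2$.

## B Lower Bounds for Linear Protocols

Let $D=k(k+1)/2$ and $\delta=1/(8D)$. Call a symmetric $k\times k$ matrix $\mathbf W$ *small* if $\|\mathbf W\|\le1-4\delta$, and *large* if $1-2\delta<\|\mathbf W\|\le1$.

**Lemma 4.** No test making at most $D/2$ adaptive affine measurements classifies every small or large matrix correctly with probability $0.99$.

*Proof.* Let $\mathbf W$ be uniform on the spectral-norm unit ball of symmetric matrices. It is small with probability $(1-4\delta)^D\ge1/2$. A correct test therefore answers "small" with probability at least $0.495$.

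Condition on the test's randomness and, successively, on its measurements. Then $\mathbf W$ is uniform on an affine section $\mathcal Q$ of the ball, of dimension at least $D/2$. Fix $\mathbf W_0\in\mathcal Q$. If $\mathbf W\in\mathcal Q$ is not large, then $(\mathbf W-\delta\mathbf W_0)/(1-\delta)\in\mathcal Q$. All matrices in $\mathcal Q$ that are not large thus lie in $\delta\mathbf W_0+(1-\delta)\mathcal Q$.

Whatever the test has seen, $\mathbf W$ is consequently large with conditional probability at least $1-(1-\delta)^{D/2}\ge1/17$. The error probability is at least $0.495/17>0.01$. ∎

**Proof of Theorem 3.** Normalize $\mu=1$, and suppose the protocol uses at most $Q$ scalars. We have $Q\ge1$, because the instances $\frac12\|x\pm u\|^2$, with $x^0=0$ and $\Delta=\frac12\|u\|^2$, have disjoint sets of valid outputs.

Fix $k$ and let $t=\min\{k,\sigma_k\}$. Identify the top $k$-dimensional eigenspace of $\mathbf L$ with $\mathbb R^k$. For $\|\mathbf W\|\le1$ and a known vector $u$, consider
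$$\tfrac12x^\top\Big(\mathbf I+\tfrac{t^2-1}{2}(\mathbf I-\mathbf W)\Big)x-\tfrac12\langle(\mathbf I+\mathbf W)u,x\rangle .$$
Extend this function by $\frac12\|\cdot\|^2$ on the orthogonal complement. Its Hessian lies between $\mathbf I$ and $\mathbf L$, and each of its linear measurements is affine in $\mathbf W$.

The minimizer is $\mathbf Mu$, where an eigenvalue $1-2s$ of $\mathbf W$ corresponds to the eigenvalue
$$1-\frac{t^2s}{1+(t^2-1)s}\in[0,1]$$
of $\mathbf M$. Put $\eta=t^2\delta\le1/4$. If $\mathbf W$ is small, then $\|\mathbf M\|\le1-4\eta/3$ for both $\mathbf W$ and $-\mathbf W$. If $\mathbf W$ is large, then $\|\mathbf M\|\ge1-\eta$ for one of them.

For $\|u\|\le2$, we can compute $\mathbf Mu$ to error $\epsilon=(2k)^{-C}$ by $\mathcal O(\log 2k)$ halvings. Repeat each halving $\mathcal O(\log2k)$ times and keep the best function value. This costs $\mathcal O(Q\log^22k)$ measurements and fails with probability at most $(2k)^{-C}$.

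Let $\mathbf M'=\mathbf M/(1-4\eta/3)$. From a uniformly random unit vector $u_0$, run the Chebyshev recurrence
$$u_1=\mathbf M'u_0,\qquad u_{j+1}=2\mathbf M'u_j-u_{j-1}$$
for $q=\lceil C\eta^{-1/2}\log2k\rceil$ steps, once for each sign of $\mathbf W$. Answer "large" as soon as an iterate has norm above $2$, and "small" otherwise.

The computed iterates equal $T_j(\mathbf M')u_0+\sum_{i\le j}U_{j-i}(\mathbf M')\epsilon_i$, where $\|\epsilon_i\|\le3\epsilon$ and $T_j,U_j$ are the Chebyshev polynomials. In the small case, their norms are at most $1+3q^2\epsilon<2$.

In the large case, $\mathbf M'$ has an eigenvalue $\lambda\ge1+\eta/3$ for one sign. With probability $0.999$, the component of $u_0$ along a corresponding eigenvector is at least $10^{-3}/\sqrt k$ in absolute value. Since $0\le U_i(\lambda)\le qT_q(\lambda)$ for $i<q$, the same component of $u_q$ is at least
$$T_q(\lambda)\big(10^{-3}/\sqrt k-3q^2\epsilon\big)>2.$$

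The test is thus correct with probability $0.99$ and uses $\mathcal O(Q(k/t)\log^32k)$ measurements. Lemma 4 gives $Q\ge ckt/\log^3(2k)$. Now maximize over $k$ and use
$$\mathcal S\le(1+\log d)\max_k k\min\{k,\sigma_k\}.$$
Finally, a value and a full gradient at one point amount to $k+1$ affine measurements of $\mathbf W$. The same argument therefore requires $ct/\log^3(2k)$ evaluation points. ∎

## C Proofs of the Upper Bounds

Sections C.1–C.5 concern one attempt, in rescaled coordinates. Put $\Lambda=\log(dN\kappa)$, so that $H\le C\Lambda$. Let $N'$ be the last step in which line 2 is executed.

### C.1 The spectrum and the tree

Let $k=\lfloor\mathcal T\rfloor\ge1$. By the definition of $\mathcal T$, we have $\sigma_i\ge k$ for $i\le k$, and $\sigma_i\le\mathcal T<i$ for $i>k$. Hence $k^2\le2\mathcal S$ and $\sum_{i>k}\sigma_i\le\mathcal S$. Since the $\sigma_i$ are nonincreasing,
$$\sum_{i>k+j}\sigma_i^2\le\mathcal S^2/j\qquad\text{for every integer }j\ge1.\tag{4}$$

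The following properties can be read off from binary expansions.

- For $a\ge1$, we have $a\in A(s-1)$ exactly when $a<s\le a+\ell(a)$.
- If $\pi(t)<s\le t$, then $\pi(t)\in A(s-1)$.
- The indices $1,\dots,N$ fall into $H$ levels according to the value of $\ell$. Within one level, $\sum_a\ell(a)\le N$. The intervals $(\pi(a),a]$ in a level are disjoint, and so are the intervals $(a,a+\ell(a)]$.

### C.2 Gradients and centers move slowly

Function values never increase during a run with fixed $N$. Even when the guess $\bar\Delta$ is invalid, the rescaled gap is therefore at most $4\kappa$. Consequently $\|x_t\|$ and $\|\nabla f(x_t)\|$ are at most $C\kappa$.

For $0\le t\le N'$, define the clock $\tau_t=t/N-f(x_t)$. It is strictly increasing. The exit test in line 1 keeps it in $[0,2]$. Set $g_0=\gamma\nabla f(0)$ and $\mathbf K_t=\mathbf I+\mathbf G_t\mathbf G_t^\top$.

**Lemma 5.** For $1\le t\le N'$, $a\in A(t-1)$ and $0\le s\le t$,
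$$\|g_t-g_a\|_{\mathbf L^{-1}}^2\le2\gamma^2(\tau_t-\tau_a),\tag{5}$$
$$\|w_t-w_s\|^2\le2(t-s),\tag{6}$$
$$\log\det\mathbf K_t\le C\Lambda\mathcal T.\tag{7}$$

*Proof.* By F1 and (2),
$$\tfrac12\|\nabla f(x_t)-\nabla f(x_a)\|^2_{\mathbf L^{-1}}\le f(x_a)-f(x_t)+1/N\le\tau_t-\tau_a,$$
which is (5).

By F2, $\Gamma(\mathcal P_t)\ge e^{-(t-s)}\Gamma(\mathcal P_s)$. Jensen's inequality and F3 give
$$e^{\langle u,w_t-w_s\rangle}\le\mathbb E\big[e^{\langle u,w-w_s\rangle}\mid w\in\mathcal P_t\big]\le e^{t-s+\|u\|^2/2}.$$
Taking $u=w_t-w_s$ proves (6).

For (7), let $U$ be spanned by $g_0$ and the top $k$ eigenvectors of $\mathbf L$. Project the rows of $\mathbf G_t$ onto $U$ and $U^\perp$, obtaining $\mathbf G'$ and $\mathbf G''$. Then $\mathbf G_t\mathbf G_t^\top=\mathbf G'\mathbf G'^\top+\mathbf G''\mathbf G''^\top$. Subadditivity of $\log\det(\mathbf I+\cdot)$ on semidefinite matrices gives
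$$\log\det\mathbf K_t\le(k+1)\log(1+\|\mathbf G_t\|^2)+2\|\mathbf G''\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. The first term is at most $C\Lambda\mathcal T$.

For the second term, write $g_s-g_0=\sum_{a\in A(s)\setminus\{0\}}(g_a-g_{\pi(a)})$. The increment with index $a$ appears in at most $\ell(a)$ rows. The projection of any vector $u$ onto $U^\perp$ has norm at most $\mathcal T\|u\|_{\mathbf L^{-1}}$. By (5) and Cauchy–Schwarz on each level,
$$\|\mathbf G''\|_*\le\sum_{a\le t}\mathcal T\gamma\sqrt{2\ell(a)(\tau_a-\tau_{\pi(a)})}\le2H\mathcal T\gamma\sqrt N\le C\Lambda\mathcal T.\qquad∎$$

### C.3 The two sketches

Let $\mathbf V_t$ have rows $v_1,\dots,v_t$, so that $\mathbf K_t=\mathbf V_t\mathbf V_t^\top$. Let $q_1,q_2,\dots$ be the Gram–Schmidt orthonormalization of $v_1,v_2,\dots$.

Extend $z_t$ to a vector $\hat z_t\in\mathbb R^{d+N}$ as follows. Its extra coordinates after the $t$-th are zero. Its first $t$ extra coordinates are uniquely determined by
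$$\hat z_t-\Phi^\top y_t\ \perp\ v_1,\dots,v_t.\tag{8}$$
The definition of $r_t$ then says
$$r_t=\mathbf V_t(\Phi^\top y_t-\hat z_{\pi(t)}).\tag{9}$$
Let $\alpha_t=(\mathbf K_t')^{-1}r_t$.

**Lemma 6.** With probability at least $19/20$, all of the following hold. Part (a) alone fails with probability at most $2e^{-N/2}$.

(a) On the span of $v_1,\dots,v_{N'}$, we have $0.9\|u\|\le\|\Phi u\|\le1.1\|u\|$.

(b) For $a<s\le N'$, we have $\langle\Phi q_s,y_a\rangle^2\le C\Lambda\|y_a\|^2/m$.

(c) Whenever $z_t$ is computed,
$$\hat z_t-\hat z_{\pi(t)}=\mathbf V_t^\top\alpha_t+(\xi_t,0)+\epsilon_t,\qquad\|\mathbf V_t^\top\alpha_t\|^2\le2\rho_t^2,\qquad\|\epsilon_t\|^2\le1/m.$$
For every integer $j\ge1$, there is a decomposition $\xi_t=\xi'+\xi''$ with
$$\xi''\perp g_1,\dots,g_t,\qquad\|\xi'\|^2\le\frac{C\Lambda(N+k+j)}m,\qquad\|\xi''\|_{\mathbf L}^2\le\frac{C\Lambda\mathcal S^2}{jm}.\tag{10}$$

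*Proof.* The algorithm uses $\Phi$ only through the vectors $\phi_t$. Fix all its other randomness. By induction, $q_s$ and $y_0,\dots,y_{s-1}$ are functions of $\Phi q_1,\dots,\Phi q_{s-1}$. Since $q_s\perp q_1,\dots,q_{s-1}$, the conditional law of $\Phi q_s$ is $\mathcal N(0,\mathbf I/m)$.

If the attempt stops early, complete the orthonormal sequence to length $N$ by a fixed rule. The columns $\Phi q_1,\dots,\Phi q_N$ are then independent Gaussians. Since $m\ge400N$, F5 with $u=\sqrt N$ gives (a). F6 and a union bound give (b), with failure probability at most $1/100$.

Each $\mathbf C_t$ is fresh. By F5, except with total probability $3Ne^{-N/2}$, every $\mathbf C_t$ satisfies
$$\|\mathbf C_t\|\le2\sqrt d,\qquad\big|\|\mathbf C_t^\top u\|-\|u\|\big|\le2\sqrt{N/m_t}\,\|u\|\quad\text{on }\operatorname{span}(g_1,\dots,g_t).\tag{11}$$
Under (a) and (11), both $\widetilde{\mathbf K}_t$ and $\mathbf K_t'$ lie between $0.81\mathbf K_t$ and $1.21\mathbf K_t$. Therefore
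$$\|\mathbf V_t^\top\alpha_t\|^2=\alpha_t^\top\mathbf K_t\alpha_t\le\frac{1.21}{0.81^2}\rho_t^2\le2\rho_t^2.$$
Also, the eigenvalues of $\widetilde{\mathbf K}_t^{-1}\mathbf K_t'$ lie in $[1/2,3/2]$. Each iteration in line 5 thus at least halves $\|\alpha-\alpha_t\|_{\widetilde{\mathbf K}_t}$.

Put $h=\mathbf G_t^\top\alpha_t$ and $\xi_t=(\mathbf C_t\mathbf C_t^\top-\mathbf I)h$. Then $z_t-z_{\pi(t)}=h+\xi_t+\epsilon$, where $\epsilon=\mathbf C_t\mathbf C_t^\top\mathbf G_t^\top(\alpha-\alpha_t)$.

By (8) and (9), $\mathbf V_t(\hat z_t-\hat z_{\pi(t)})=r_t=\mathbf K_t'\alpha_t$. The first $t$ extra coordinates therefore change by $\alpha_t-\mathbf G_t\epsilon$. This proves the identity in (c), with $\epsilon_t=(\epsilon,-\mathbf G_t\epsilon,0)$. The quantities $\|\mathbf C_t\|$, $\|\mathbf G_t\|$ and $\rho_t$ are polynomially bounded in $dN\kappa$, and $\widetilde{\mathbf K}_t\succeq0.81\mathbf I$. A sufficiently large $C_0$ gives $\|\epsilon_t\|^2\le1/m$.

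It remains to prove (10). Let $\mathbf P$ project onto $\operatorname{span}(g_1,\dots,g_t)$. Since $\|h\|^2/m_t\le2/m$, (11) gives
$$\|\mathbf P\xi_t\|^2\le25N\|h\|^2/m_t\le50N/m.$$
Given the past, both $h$ and $\mathbf C_t^\top h$ depend on $\mathbf C_t$ only through $\mathbf P\mathbf C_t$, which is independent of $(\mathbf I-\mathbf P)\mathbf C_t$. Conditionally on the past and on $\mathbf P\mathbf C_t$,
$$(\mathbf I-\mathbf P)\xi_t\sim\mathcal N\big(0,\varsigma^2(\mathbf I-\mathbf P)\big),\qquad\varsigma^2=\|\mathbf C_t^\top h\|^2/m_t .$$
Under (a) and (11), $\varsigma^2\le3/m$.

Let $\mathbf P_j$ project onto the span of $g_1,\dots,g_t$ and the top $\min\{d,k+j\}$ eigenvectors of $\mathbf L$. Set $\xi'=\mathbf P_j\xi_t$ and $\xi''=(\mathbf I-\mathbf P_j)\xi_t$. The conditional mean of $\|(\mathbf P_j-\mathbf P)\xi_t\|^2$ is at most $\varsigma^2(k+j)$. By (4), the conditional mean of $\|\xi''\|_{\mathbf L}^2$ is at most $\varsigma^2\mathcal S^2/j$.

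F6 and a union bound over $t\le N$ and $j\le d$ give (10), with additional failure probability at most $1/100$. The case $j>d$ follows from $j=d$, where $\xi''=0$. Since $N\ge2^{10}$, the failure probabilities sum to less than $1/20$. ∎

### C.4 A wide enough sketch does not abort

**Lemma 7.** There is an absolute constant $C_1$ such that, if
$$m\ge m^*:=C_1\Lambda^3(N+\mathcal S/N),$$
then the attempt does not abort on the event of Lemma 6. This holds whether or not $\bar\Delta$ is a valid guess.

*Proof.* **Step 1: the effect of one increment's noise.** For $1\le a<N'$, put $\hat\xi_a=(\xi_a,0)+\epsilon_a$ and
$$a^+=\min\{a+\ell(a),N'\},\qquad\nu_a^2=\sum_{a<s\le a^+}\langle q_s,\hat\xi_a\rangle^2,\qquad\chi_a^2=\frac{\ell(a)}N(\tau_{a^+}-\tau_a).$$
Split $\xi_a$ as in (10), with $j=\lceil\chi_a\mathcal S\rceil$. This choice depends on later steps, which is permitted because (10) holds for all $j$ simultaneously.

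By Bessel's inequality, the contributions of $\xi'$ and $\epsilon_a$ are bounded by their squared norms. For $\xi''$, let $u=\mathbf G_{a^+}\xi''$. Then
$$\sum_{s\le a^+}\langle q_s,(\xi'',0)\rangle^2=u^\top\mathbf K_{a^+}^{-1}u\le\|u\|^2.$$
We have $u_s=0$ for $s\le a$. For $a<s\le a^+$, we have $u_s=\langle g_s-g_a,\xi''\rangle$ and $a\in A(s-1)$. Hence (5) gives $\|u\|^2\le C\chi_a^2\|\xi''\|_{\mathbf L}^2$. Altogether,
$$\nu_a^2\le\frac{C\Lambda}m\Big(N+k+j+\frac{\chi_a^2\mathcal S^2}{j}\Big)\le\frac{C\Lambda}m(N+k+\chi_a\mathcal S).$$
On each level, Cauchy–Schwarz gives $\sum_a\chi_a\le\sqrt2$. Since $Nk\le N^2+\mathcal S$,
$$\sum_a\nu_a^2\le C\Lambda^2(N^2+\mathcal S)/m.\tag{12}$$

**Step 2: the total mismatch.** For $s\le N'$, define
$$\delta_s=\max_{a\in A(s-1)}\big|\langle q_s,\hat z_a-\Phi^\top y_a\rangle\big|.$$
Telescope Lemma 6(c) along the ancestors of $a$. The terms $\mathbf V_t^\top\alpha_t$ are orthogonal to $q_s$, so
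$$\langle q_s,\hat z_a\rangle=\sum_{t\in A(a)\setminus\{0\}}\langle q_s,\hat\xi_t\rangle .$$
There was no abort at any step $a<s$. Together with (6), this gives $\|y_a\|^2\le3N$. Using $A(a)\subseteq A(s-1)$, Cauchy–Schwarz, Lemma 6(b) and (12), we obtain
$$\sum_{s\le N'}\delta_s^2\le2H\sum_a\nu_a^2+\frac{C\Lambda N^2}m\le\frac{C\Lambda^3(N^2+\mathcal S)}m\le\frac N{200}\tag{13}$$
for large enough $C_1$.

**Step 3: the three abort tests.** By (3) and (8),
$$\beta_s\|\psi_s\|=\langle v_s,\hat z_{s-1}-\Phi^\top y_{s-1}\rangle=\langle v_s,q_s\rangle\langle q_s,\hat z_{s-1}-\Phi^\top y_{s-1}\rangle.$$
Lemma 6(a) gives $\|\psi_s\|\ge0.9\langle v_s,q_s\rangle$, so $|\beta_s|\le\delta_s/0.9$. The increments of $b_t$ are orthogonal. Thus $\|b_t\|^2\le N/162$, and the first test passes.

Let $\Pi_t$ project onto $\operatorname{span}(v_1,\dots,v_t)$, and put $E_t^2=\sum_{\pi(t)<s\le t}\delta_s^2$. By (9), Lemma 6(a), and (8) at time $\pi(t)$,
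$$0.9\rho_t\le\|\Pi_t(\Phi^\top y_t-\hat z_{\pi(t)})\|\le1.1\|y_t-y_{\pi(t)}\|+E_t.$$
By (6) and the bound on $\beta_s$, we have $\|y_t-y_{\pi(t)}\|\le\sqrt{2\ell(t)}+E_t/0.9$. It follows that
$$\rho_t^2\le6\ell(t)+13E_t^2.$$
By (13), each level contributes at most $6.1N$ to $\sum_t\rho_t^2$. The second test passes.

Finally, (10) with $j=d$ gives $\|\xi_t\|^2\le d$ for large enough $C_1$. Telescoping Lemma 6(c) yields
$$\|z_t\|\le H\big(\sqrt{14HN}+\sqrt d+1\big)<dN^2,$$
so the third test passes. ∎

### C.5 A long enough attempt succeeds

**Lemma 8.** There is an absolute constant $C_2$ with the following property. Suppose that $f^*\ge-1$, that $N\ge C_2\Lambda\mathcal T$, and that Lemma 6(a) holds. If the attempt does not abort, its output has gap at most $1/2$.

*Proof.* An exit in line 1 gives a gap of at most $1/4$. Otherwise $N'=N$. Suppose that $f(x_N)-f^*>1/2$.

Let $z^*=x^*/\theta$. Strong convexity gives $\|x^*\|^2\le2$, so $\|z^*\|^2\le N/200$. By convexity and (2), for every $t$,
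$$\langle g_t,z_{t-1}-z^*\rangle=20\langle\nabla f(x_t),\theta z_{t-1}-x^*\rangle\ge20\big(f(x_t)-f^*-1/N\big)\ge9.$$

Let $y^*$ be the minimum-norm solution of the equations $\langle\phi_t,y^*\rangle=\langle g_t,z^*\rangle$, $t\le N$. With $u=\mathbf G_Nz^*$,
$$\|y^*\|^2=u^\top\widetilde{\mathbf K}_N^{-1}u\le\frac{u^\top\mathbf K_N^{-1}u}{0.81}\le\frac{\|z^*\|^2}{0.81}\le\frac N{100}.$$
Set $w^*=y^*-b_N$. Since there was no abort, $\|w^*\|^2\le N/25$.

We have $b_N-b_t\perp\phi_t$, so (3) gives
$$\langle\phi_t,w^*-w_{t-1}\rangle=\langle g_t,z^*-z_{t-1}\rangle\le-9.$$
Hence $\mathcal P_N\supseteq w^*+B$, where $B=\{w:|\langle\phi_t,w\rangle|\le5\text{ for all }t\}$.

Now $\Gamma(B)$ is the $\mathcal N(0,\widetilde{\mathbf K}_N)$-measure of $[-5,5]^N$. By F4, it is at least the $\mathcal N(0,2\mathbf K_N)$-measure of that cube. Since $\mathbf K_N\succeq\mathbf I$, the latter density is at least $(\det\mathbf K_N)^{-1/2}$ times the density of $\mathcal N(0,2\mathbf I)$. Therefore
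$$\Gamma(B)\ge e^{-0.01N}(\det\mathbf K_N)^{-1/2}.$$
Using F2 for the upper bound and F4 for the lower bound,
$$e^{-0.45N}\ge(1-1/e)^N\ge\Gamma(\mathcal P_N)\ge e^{-0.03N}(\det\mathbf K_N)^{-1/2}.$$
Thus $\log\det\mathbf K_N\ge0.84N$. For large enough $C_2$, this contradicts (7). ∎

### C.6 Proof of Theorem 1

**Cost of the search.** The set $X_t$ has at most $H+1$ vertices. By the abort tests, its diameter is at most some $R\ge1$ that is polynomial in $dN\kappa$.

Any point within $1/(4N^2\kappa R^2)$ of the minimum value on $X_t$ satisfies the second condition in (2). Otherwise, moving a fraction $1/(N\kappa R^2)$ towards a violating point would decrease $f$ by at least twice that tolerance.

The ellipsoid method in barycentric coordinates finds such a point with $\mathcal O(H^2\Lambda)$ evaluations [5, Section 2.2], each costing $\mathcal O(H)$ scalars. Taking the better of this point and $x_{t-1}$ gives (2).

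**Cost of an attempt.** The abort tests ensure that $\sum_tm_t\le9HNm$. Every attempt therefore uses $Nm$ scalars, and $N$ rounds and evaluations, up to powers of $\log(dNm\kappa)$. These bounds are deterministic.

**Cost of a phase.** By Lemmas 6 and 7, each attempt with $m\ge m^*$ aborts with probability at most $1/20$. Summing over the doublings of $m$, a phase uses an expected $N^2+\mathcal S$ scalars and $N$ rounds and evaluations, up to powers of $\Lambda$. Its expected number of attempts is $\mathcal O(\Lambda)$, since $\mathcal S\le d^2$. The final gradient test costs $d\le\mathcal S$ scalars.

**Termination.** Suppose $N\ge C_2\Lambda\mathcal T$. There are $\mathcal O(\Lambda)$ phases. The probability that any executed attempt violates Lemma 6(a) is therefore at most $C\Lambda^2e^{-N/2}$, which is at most $1/20$ after increasing $C_2$.

If none does, Lemma 8 shows inductively that every guess $\bar\Delta$ is valid. In the original coordinates, the final gap is at most $\Delta/(4\kappa)$. Smoothness then gives $\|\nabla f(\bar x)\|^2\le\mu\Delta/2$, so BLIND stops.

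The condition on $N$ holds from some $N^*=\mathcal O(\mathcal T\log(2d\kappa))$ onwards. BLIND reaches $2^iN^*$ with probability at most $20^{-i}$, while the expected cost of that run is larger by a factor of at most $4^i\operatorname{poly}(i+1)$. Since $\mathcal T^2\le8\mathcal S$, the claimed expectations follow.

**Correctness.** Whenever the final test passes, strong convexity gives
$$f(\bar x)-f^*\le\|\nabla f(\bar x)\|^2/(2\mu)\le\Delta/2.\qquad∎$$

### C.7 Proof of Theorem 2

**Encoding.** Each transmitted scalar is a function value or has the form $\langle u,\sum_s\alpha_s\nabla f(x_s')\rangle$, with at most $N$ terms. All evaluation points lie in the search sets. Normalize $\|u\|=\|\alpha\|=1$. In rescaled coordinates, the average over workers is then at most $B_0=(dN\kappa)^C$ in absolute value.

Each worker rounds its scalar to an integer multiple of $\delta=(dNm\kappa)^{-C'}$. It sends the corresponding integer modulo $\lceil4nB_0/\delta\rceil+1$. The modular sum determines the average to error $\delta$, however large the local values are. This takes $\mathcal O(\log(ndNm\kappa))$ bits per scalar. For fixed local losses, the error depends only on the functional being measured.

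**Errors in $\phi_t$.** Let $\Phi_1$ consist of the first $d$ columns of $\Phi$. Given $\Phi_1$ and the past, the computed $\phi_t$ is Gaussian with covariance $\mathbf I/m$, because column $d+t$ is added after aggregation and used nowhere else. Rounding shifts its mean by at most $\gamma\delta\|\Phi_1\|_F$.

The attempt is therefore within total variation distance $N\gamma\delta\sqrt{md}$ of an attempt in which all $\phi_t$ are exact. For large $C'$, these distances sum to less than $1/100$ over all attempts with a given $N$. The geometric sums in C.6 still converge.

**Remaining errors.** Assume that the $\phi_t$ are exact. The algorithm again uses $\Phi$ only through them. The ellipsoid method tolerates inverse-polynomial oracle errors [12]. It gives (2), with monotonicity relaxed by $2\delta$, so the clock remains increasing and stays in $[0,2]$.

Under Lemma 6(a) and (11), we have $\|\psi_t\|\ge0.9$ and $\widetilde{\mathbf K}_t\succeq0.81\mathbf I$, and the iteration in line 5 is a contraction. The errors introduced in (3), $\beta_t$, $r_t$, $\rho_t$ and $z_t$ during one step are thus at most $\delta(dNm\kappa)^C$.

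Continue to define $\hat z_t$ by (8), and define $\alpha_t$ from the exact expression (9). The error in $z_t$ is then absorbed into $\epsilon_t$ in Lemma 6. The added $1$ in the definition of $m_t$ preserves $m_t\ge m\rho_t^2$.

For large $C'$, the other errors fit within the slack already present: $N/162$ against $N/100$, $6.1HN$ against $7HN$, and margin $9$ against $5$. The exit test and the final gradient test also have constant slack. Lemmas 5–8 and Section C.6 therefore continue to apply. ∎
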